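# Minimax Optimal Fitted $Q$ Iteration When Only the $Q$ Function Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric guarantees for offline reinforcement learning are of two kinds. Local averaging needs only a regular $Q$ function, but cannot exploit more than two derivatives. Higher order methods reach the regression rate, but under conditions on the dynamics, such as Bellman completeness. We show that smoothness of the optimal $Q$ function and coverage by the data are enough, and we determine the cost in the discount factor $\gamma$. For a $\beta$-Hölder $Q$ function in dimension $d$, with any $\beta>0$, the minimax sample complexity of $\epsilon$-accurate estimation is $\tilde\Theta(\epsilon^{-(2+d/\beta)}(1-\gamma)^{-(2+\chi)})$. Here $\chi=d/\min\{\beta,2\}$ on a torus and $\chi=d/\min\{\beta,1\}$ on a cube. Every additional derivative thus improves the dependence on accuracy, while the dependence on the horizon saturates. Both bounds hold for independent samples and for a single trajectory, and they also determine the complexity of policy learning. The optimal method is fitted $Q$ iteration with a smoother of arbitrary order whose negative weights are small enough to preserve contraction. We also characterize the minimax error for linear functionals over general convex classes, up to a logarithmic factor and without any entropy condition.

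## I. Introduction

A regression function with $\beta$ derivatives in dimension $d$ can be estimated to uniform accuracy $\epsilon$ from $\tilde\Theta(\epsilon^{-(2+d/\beta)})$ samples [1]. Offline reinforcement learning raises the same question for the optimal action value function $Q^*$ of a Markov decision process (MDP), with two additional difficulties. First, the regression targets are built from the current estimate, so a regression method that enlarges errors can diverge when iterated [2], [3]. Second, these targets need not be smooth even when $Q^*$ is, because they depend on the transition kernel.

Existing theory takes one of two routes. The first uses *averagers*, which are smoothers with nonnegative weights [4]–[7]. They are stable in every MDP, but their order is at most two: nonnegative weights that reproduce the polynomial $y\mapsto\|y-s\|_2^2$ at $s$ must be concentrated at $s$. The second route uses higher order regression and restricts the dynamics, usually by requiring that Bellman backups remain smooth [8]–[11]. That requirement is known as Bellman completeness. This leaves a basic question open:

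*Does smoothness of $Q^*$ alone give the regression rate for every $\beta$, and at what cost in the horizon $1/(1-\gamma)$?*

A positive answer cannot be taken for granted. For linear and for general function classes, realizability and standard notions of coverage are insufficient [12]–[14].

In this paper, we answer the question with a smoother that works at two scales. It places almost all of its weight very close to the query point, and cancels the bias with weights of total size $O(1-\gamma)$ from a much wider window. The resulting iteration is a contraction whatever the order of the smoother, and its bias does not grow with the horizon. A matching lower bound shows that the fine scale is necessary for every estimator.

Our results are the following.

- **Upper bound.** On a product of $d-b$ circles and $b$ intervals, our method estimates $Q^*$ uniformly to accuracy $\epsilon$ with sample size
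$$\tilde O\left(\frac1{\epsilon^{2+d/\beta}(1-\gamma)^{2+\chi}}\right),\qquad \chi=\frac{d-b}{\min\{\beta,2\}}+\frac b{\min\{\beta,1\}}.\tag{1}$$
The rewards and transitions need only be measurable.
- **Lower bound.** Both exponents in (1) are optimal, even when the transition kernel is known. The greedy policy is also minimax optimal.
- **General convex classes.** For any bounded separable convex class containing zero and any fixed design, an explicit modulus of continuity determines the minimax error of a linear functional of $Q^*$, up to the square root of a logarithm.

## II. Related Work

**Averagers.** Gordon [4] and Tsitsiklis and Van Roy [3] established the stability of value iteration with nonexpansive approximators. Kernel and nearest neighbor versions are analyzed in [5], [6]. For Lipschitz MDPs, Zhao and Lai [7] obtain sample complexity $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+2)})$, treating the noise level and the Lipschitz constant of $Q^*$ as constants. We use their error decomposition, in which noise is measured only at $Q^*$, so that all samples can be reused. Zanette et al. [15] show that linear value iteration tolerates signed weights whose $\ell_1$ norm exceeds one by the inverse horizon. We construct such weights for every order and find their optimal statistical cost.

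**Higher order smoothness.** Rates under completeness or smooth models appear in [8]–[11]. Chen and Qi [16] attain the regression rate for policy evaluation under a bounded transition density and further conditions on their sieve. Recent work avoids completeness through occupancy weighting [17] or diffusion models [18]. Our weights use the duality between polynomial reproduction and polynomial inequalities from scattered data approximation [19], [20]. The new point is that the $\ell_1$ norm can be brought to $1+\eta$ while the bias simultaneously shrinks by the factor $\eta$.

**Realizability without completeness.** Chen and Jiang [21] asked whether completeness can be removed. Xie and Jiang [22] remove it for finite classes under a bound on the transition density relative to the data, with sample complexity of order $\epsilon^{-4}$. Lower bounds appear in [12]–[14], [23]. Ours uses a mechanism from Zanette's linear lower bound [13]: transitions can hide a perturbation of the value function everywhere except near its maximum.

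**Moduli of continuity.** In regression, a modulus of continuity governs the estimation of linear functionals over convex classes [24] and their finite unions [25]. Section V combines tests between convex sets [26] with weighted Bellman residuals [27].

To our knowledge, no earlier result attains the regression rate for all $\beta$ without conditions on the dynamics, or identifies the exponent $\chi$.

## III. Preliminaries

An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1)$, and a Markov kernel giving the law of the reward and next state $(R,S')$ at each $(s,a)$. Write $V_q(s)=\max_aq(s,a)$. The function $Q^*$ is the unique bounded solution of
$$Q^*(s,a)=\mathbb E[R+\gamma V_{Q^*}(S')\mid s,a].\tag{2}$$
We write $V^*=V_{Q^*}$, and $V^\pi$ for the value of a stationary policy $\pi$.

Except in Section V, the state space is $\mathcal S=(\mathbb R/\mathbb Z)^{d-b}\times[0,1]^b$, with $0\le b\le d$. We call the first $d-b$ coordinates *periodic* and the others *bounded*. Functions on $\mathcal S$ are identified with their periodic extensions to $\mathbb R^{d-b}\times[0,1]^b$, and $\|\cdot\|$ is the maximum norm on vectors. Define
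$$\kappa_j=\begin{cases}\min\{\beta,2\},&j\text{ periodic},\\ \min\{\beta,1\},&j\text{ bounded},\end{cases}\qquad\text{so that}\quad\chi=\sum_{j=1}^d\frac1{\kappa_j}.$$

Let $\mathcal P$ be the space of polynomials of total degree at most $k=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the functions $f$ with $|f|\le L$ such that, for each $s$, some $p_s\in\mathcal P$ satisfies
$$|f(y)-p_s(y)|\le L\|y-s\|^\beta\quad\text{for all }y.\tag{3}$$
By Taylor's theorem, it contains the usual Hölder ball, up to a constant factor in the radius.

**Assumption 1.** For some $\beta>0$ and $L\ge1$:

(a) Rewards lie in $[-1,1]$.

(b) $Q^*(\cdot,a)\in\mathcal H(\beta,L)$ for every $a\in\mathcal A$.

The data are tuples $(S_t,A_t,R_t,S_t')$, $t=1,\dots,T$. Let $\mathcal D_t$ denote the first $t$ tuples.

**Assumption 2.** For some integer $\tau\ge1$ and some $c_0>0$:

(c) Given $\mathcal D_{t-1}$ and $(S_t,A_t)$, the pair $(R_t,S_t')$ is drawn from the MDP at $(S_t,A_t)$.

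(d) For every $0\le t\le T-\tau$, action $a$ and Borel set $E\subset\mathcal S$, almost surely
$$\mathrm P(S_{t+\tau}\in E,\ A_{t+\tau}=a\mid\mathcal D_t)\ge c_0\operatorname{vol}(E).$$

Condition (b) is the only smoothness requirement. The mean reward may be discontinuous, and the transitions may be deterministic or discontinuous. Conditions (c) and (d) include independent sampling from a density bounded below. They also include a single trajectory, with $S_{t+1}=S_t'$, under the ergodicity and exploration conditions of [6], [7].

In the notation $\tilde O$ and $\tilde\Theta$, the quantities $d,\beta,L,\tau,c_0$ are fixed and logarithmic factors are suppressed.

## IV. Method for Hölder Classes

Put $\eta=(1-\gamma)/2$. Choose a bandwidth $\ell$ such that $1/\ell\ge3$ is an integer, and set
$$K_j=\left\lceil(C_0/\eta)^{1/\kappa_j}\right\rceil,\tag{4}$$
where $C_0=C_0(d,\beta)$ is the constant of Lemma 1 in Appendix A.

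Partition $\mathcal S$ into cubes of side $\ell$, called *blocks*. Partition each block into boxes of side $\ell/K_j$ in direction $j$, called *cells*. The *window* $W(s)$ is the block containing $s$, enlarged by one block on both sides in every periodic direction. We view $W(s)$ as a box in $\mathbb R^d$ and represent the states in it accordingly. For a cell $G\subset W(s)$, let
$$\rho_G(s)=\sup_{y\in G}\|y-s\|/\ell\le2 .$$

Let $\mathcal T(G,a)=\{t:S_t\in G,\ A_t=a\}$, and let $\nu_{G,a}(f)$ be the average of $f(S_t)$ over $t\in\mathcal T(G,a)$. The weights $w_G(s,a)$ solve the linear program
$$\min_w\sum_{G\subset W(s)}|w_G|\bigl(1+\rho_G(s)^\beta\bigr)\quad\text{subject to}\quad\sum_{G\subset W(s)}w_G\,\nu_{G,a}(p)=p(s)\ \text{ for all }p\in\mathcal P.\tag{5}$$
We take a basic optimal solution, breaking ties by a fixed rule. Starting from $q_0=0$, the updates are
$$Y_i(G,a)=\frac1{|\mathcal T(G,a)|}\sum_{t\in\mathcal T(G,a)}\bigl(R_t+\gamma V_{q_i}(S_t')\bigr),\tag{6}$$
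$$q_{i+1}(s,a)=\sum_{G\subset W(s)}w_G(s,a)\,Y_i(G,a).\tag{7}$$

> **Algorithm 1: Two-Scale Fitted $Q$ Iteration**
>
> Input: the data, $\gamma$, $\beta$, the bandwidth $\ell$, and the number of iterations $N$.
>
> 1. Form the cells. If some $\mathcal T(G,a)$ is empty, return zero.
> 2. Solve (5) at $(S_t',a)$ for every $t$ and $a$.
> 3. For $i=0,\dots,N-1$, compute (6) in every cell and (7) at every $(S_t',a)$.
> 4. At a query $(s,a)$, solve (5) and return $q_N(s,a)$ from (7).

Each program has $O((1-\gamma)^{-\chi})$ variables and $\dim\mathcal P$ equality constraints. A basic solution has at most $\dim\mathcal P$ nonzero weights, so an iteration takes $O(T|\mathcal A|)$ operations.

The analysis rests on the fact that the value of (5) is at most $1+\eta$. Since the weights sum to one, this gives
$$\sum_G|w_G|\le1+\eta,\qquad\sum_G|w_G|\rho_G^\beta\le\eta.\tag{8}$$
The two inequalities have different roles.

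- The first makes the update a contraction, since $\gamma(1+\eta)\le1-\eta$.
- The second bounds the bias of one update by $\eta L\ell^\beta$. The bias accumulated over all updates is therefore at most $L\ell^\beta$, as in ordinary regression.

The choice (4) can be understood in one dimension. A centered average over width $h$ has a second moment of order $h^2$. Weights of size $\eta$ at distance $\ell$ can cancel it if $h^2\lesssim\eta\ell^2$. At an endpoint the first moment must also be canceled, which requires $h\lesssim\eta\ell$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. Take*
$$1/\ell=\max\{3,\lceil(3L/\epsilon)^{1/\beta}\rceil\},\qquad N=\lceil\eta^{-1}\ln(3L/\epsilon)\rceil.$$
*There is a constant $C=C(d,\beta)$ such that, if*
$$T\ge C\,\frac{\tau L^2}{c_0}\cdot\frac{(L/\epsilon)^{d/\beta}}{\epsilon^2(1-\gamma)^{2+\chi}}\ln\frac{2T}\delta,\tag{9}$$
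*then with probability at least $1-\delta$, the output $q_N$ and its greedy policy $\hat\pi$ satisfy*
$$\|q_N-Q^*\|_\infty\le\epsilon,\qquad\|V^*-V^{\hat\pi}\|_\infty\le\frac{2\epsilon}{1-\gamma}.$$

The proof is in Appendix B. The bound on $q_N$ also holds for evaluating a policy $\pi$, with the same proof, if $V_q(s)$ is replaced by $\sum_a\pi(a|s)q(s,a)$ and $Q^*$ by $Q^\pi$.

We next show that the small cells are not an artifact of the method. Consider two sampling schemes: independent uniform state-action pairs, and a single trajectory with a uniform initial state and uniformly random actions.

**Theorem 2.** *There is a constant $c=c(d,\beta)>0$ with the following property. Let $\gamma\in(0,1)$, $L\ge1$, $0<\epsilon\le c$, and*
$$T\le c\,\frac{(L/\epsilon)^{d/\beta}}{\epsilon^2(1-\gamma)^{2+\chi}}.\tag{10}$$
*There are two MDPs with two actions and a common transition kernel that satisfy Assumption 1. Under either sampling scheme, they satisfy Assumption 2 with $\tau=2$ and $c_0=1/4$, and:*

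*(i) Every estimator $\hat q$ has $\|\hat q-Q^*\|_\infty>\epsilon$ with probability at least $1/4$ in one of them.*

*(ii) Every rule that outputs a stationary policy $\hat\pi$ has $\|V^*-V^{\hat\pi}\|_\infty>2\epsilon/(1-\gamma)$ with probability at least $1/4$ in one of them.*

The proof is in Appendix C. Together, the theorems show that (1) is the minimax sample complexity of estimating $Q^*$. They also show that the minimax sample complexity of finding a stationary policy that is $\alpha$-optimal from every state is
$$\tilde\Theta\left(\frac1{\alpha^{2+d/\beta}(1-\gamma)^{4+d/\beta+\chi}}\right).\tag{11}$$

## V. Method for General Convex Classes

The proof of Theorem 2 uses a bump of height $\Delta$, of which the rewards reveal only the part above $\gamma\Delta$. We now show that this effect determines the minimax error for every convex class.

In this section, $\mathcal S$ is any measurable space and rewards lie in $[-B,B]$. We assume only that $Q^*\in\mathcal F$, where $\mathcal F$ is a convex set of measurable functions bounded by $B/4$, separable in the supremum norm. The design $x_t=(s_t,a_t)$, $t=1,\dots,T$, is fixed and arbitrary, and the observations $(R_t,S_t')$ are independent. The target is $J(Q^*)$ for a continuous linear functional $J$, such as the value at a given state-action pair.

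For $f,f'\in\mathcal F$, define
$$I(f,f')=\Bigl[\gamma\inf_s(V_f-V_{f'})(s),\ \gamma\sup_s(V_f-V_{f'})(s)\Bigr],$$
$$D(f,f')^2=\sum_{t=1}^T\operatorname{dist}\bigl(f(x_t)-f'(x_t),\,I(f,f')\bigr)^2,$$
$$\omega(r)=\sup\{J(f)-J(f'):f,f'\in\mathcal F,\ D(f,f')\le r\}.\tag{12}$$
Transitions alone can account for any difference in the interval $I(f,f')$. The quantity $D$ measures the remainder, which must appear in the rewards.

To define the estimator, put
$$\zeta=2B\sqrt{\ln(4T^2|\mathcal A|^2/\delta)}.$$
For state-action pairs $y=(s,a)$ and $y'=(s',a')$, let $Z(y,y')\subset\mathbb R^T$ consist of the vectors $(f(x_t)-f'(x_t)-u_t)_{t\le T}$ such that $f,f'\in\mathcal F$, $J(f)-J(f')>\omega(5\zeta)$, and
$$\gamma\bigl(V_f(s')-f'(y')\bigr)-\frac\zeta{\sqrt T}<u_t<\gamma\bigl(f(y)-V_{f'}(s)\bigr)+\frac\zeta{\sqrt T}\quad\text{for all }t.\tag{13}$$
Appendix D shows that this set is convex and bounded away from the origin. Let $w(y,y')$ be the unit vector in the direction of the point of least Euclidean norm in its closure. If the set is empty, let $w(y,y')=0$.

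Define the residual vector $e(f)$ by $e_t(f)=f(x_t)-R_t-\gamma V_f(S_t')$. Call $f$ *accepted* if
$$\bigl|\bigl\langle w\bigl((S_i',a),(S_j',a')\bigr),\,e(f)\bigr\rangle\bigr|<2\zeta\quad\text{for all }i,j\le T\text{ and }a,a'\in\mathcal A.\tag{14}$$
The estimate $\hat J$ is $J(f)$ for the first accepted $f$ in a fixed countable dense subset of $\mathcal F$, or zero if there is none.

**Theorem 3.** *Consider all MDPs with rewards in $[-B,B]$ and $Q^*\in\mathcal F$, and let $\delta\in(0,1)$.*

*(i) In each of them, $|\hat J-J(Q^*)|\le\omega(5\zeta)$ with probability at least $1-\delta$.*

*(ii) For every $0<\epsilon<\omega(B/2)$ and every estimator, the error is at least $\epsilon/2$ with probability at least $1/4$ in one of them.*

*(iii) If $0\in\mathcal F$, then $\omega(5\zeta)\le20\sqrt{\ln(4T^2|\mathcal A|^2/\delta)}\;\omega(B/2)$.*

The proof is in Appendix D. No covering number of $\mathcal F$ appears, because any two candidates can be compared through just two observed next states, those at which $V_f-V_{f'}$ is largest and smallest. Hence $T^2|\mathcal A|^2$ tests suffice, however large the class is.

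## VI. Discussion

### A. Comparison with earlier methods

- **Averagers.** At $\beta=1$, (1) agrees with the bound of [7]. For every $\beta>1$, the accuracy exponent falls from $2+d$ to $2+d/\beta$, and the horizon exponent does not increase. On the torus, the horizon exponent also falls, reaching $2+d/2$ at $\beta=2$.
- **Sieve estimators.** Theorem 1 attains the accuracy exponent of [16] without a transition density. It applies to control as well as evaluation, and its dependence on $\gamma$ is optimal.
- **Methods that use completeness.** Suppose that the data are independent and that the Bellman operator maps every function bounded by $L$ into a fixed Hölder ball. Then $\tilde O(1/(1-\gamma))$ truncated regressions on fresh samples, each with accuracy of order $(1-\gamma)\epsilon$, give horizon exponent $3+d/\beta$. By Theorem 2, dropping this assumption is strictly more expensive whenever $\chi>1+d/\beta$.

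### B. Comparison with the minimax lower bound

The bounds (9) and (10) agree in $\epsilon$ and $\gamma$ up to one logarithmic factor, with no restriction relating the two parameters. They differ by $L^2$, which is the order of our bound on the variance of a Bellman target. We do not determine the sharp dependence on $L$ when it grows with the horizon, nor the dependence on $\tau$ and $c_0$. Algorithm 1 uses $\beta$ and $L$ for tuning.

Theorem 3 covers more classes, but it needs independent observations at a fixed design, and its lower bound allows rewards of the same order as the values. We do not claim that its estimator can be computed efficiently.

## VII. Conclusion

Smoothness of $Q^*$ alone gives the nonparametric regression rate at every order, and a convergent form of fitted $Q$ iteration attains it. The absence of Bellman completeness affects only the horizon exponent. That exponent stops improving after two derivatives in periodic directions and after one derivative in bounded directions. For general convex classes, the same effect is described by the modulus (12).

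## Appendix A. Auxiliary Lemmas

The first lemma is deterministic. It holds wherever the samples lie within their cells.

**Lemma 1.** *There is a constant $C_0=C_0(d,\beta)\ge1$ such that, with $K_j$ as in (4) and every $\mathcal T(G,a)$ nonempty, the program (5) is feasible at every $(s,a)$ and its solutions satisfy (8).*

*Proof.* Fix $(s,a)$ and rescale so that $\ell=1$. The closed window $W$ is then a translate of $[0,3]^{d-b}\times[0,1]^b$. Write $\|p\|_W=\max_W|p|$. Since $\mathcal P$ is finite dimensional and translation invariant, there is $C_1=C_1(d,\beta)\ge1$ such that, on $W$,
$$\sum_j|\partial_jp|\le C_1\|p\|_W,\qquad\sum_{i,j}|\partial_i\partial_jp|\le C_1\|p\|_W\qquad(p\in\mathcal P).\tag{15}$$
Set
$$C_2=2(1+2^\beta),\qquad C_0=\max\{4C_1^2,\ 2^\beta+3C_1C_2\},\qquad\theta=\eta/C_0,\qquad h=\max_jK_j^{-1}.$$
We have $K_j^{-\kappa_j}\le\theta$ and $\kappa_j\le\min\{\beta,2\}$ for each $j$. Therefore
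$$h^2\le\theta,\qquad h^\beta\le\theta,\qquad C_1h\le\tfrac12.\tag{16}$$

The dual of (5) maximizes $p(s)$ over $p\in\mathcal P$ subject to
$$|\nu_{G,a}(p)|\le1+\rho_G^\beta\quad\text{for all }G\subset W.\tag{17}$$
The zero polynomial is feasible. We show that every feasible $p$ has $p(s)\le1+\eta$.

First take a cell whose closure contains a maximizer of $|p|$ on $W$. By (15), $p$ varies by at most $C_1h\|p\|_W$ on this cell. Hence
$$\|p\|_W\le1+2^\beta+C_1h\|p\|_W,$$
and (16) gives $\|p\|_W\le C_2$.

Next start at the cell containing $s$, and move by one cell in each periodic direction $j$. Move upward if $\partial_jp(s)\ge0$ and downward otherwise. The resulting cell $G$ lies in $W$, and every $y\in G$ has $\|y-s\|\le2h$. In a periodic direction,
$$\partial_jp(s)(y_j-s_j)\ge0.$$
In a bounded direction,
$$|\partial_jp(s)(y_j-s_j)|\le\theta\,|\partial_jp(s)|.$$
Indeed, if $\beta\le1$ then $p$ is constant, and otherwise $\kappa_j=1$ and $|y_j-s_j|\le K_j^{-1}\le\theta$. Taylor's theorem now gives, for all $y\in G$,
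$$p(y)\ge p(s)-C_1C_2\theta-\tfrac12C_1C_2(2h)^2\ge p(s)-3C_1C_2\theta.$$
Averaging over the samples in $G$ and using (17), we obtain
$$p(s)\le1+(2h)^\beta+3C_1C_2\theta\le1+C_0\theta=1+\eta.$$

By linear programming duality, (5) is feasible and its value is at most $1+\eta$. Its constraint with $p=1$ gives $\sum_Gw_G=1$, and so $\sum_G|w_G|\ge1$. Both inequalities in (8) follow. ∎

The second lemma bounds the noise in each cell. The cells are fixed in advance, so the bound is unaffected by the dependence of the weights on the data. Define
$$U_t=R_t+\gamma V^*(S_t')-Q^*(S_t,A_t),\tag{18}$$
and let $\bar U(G,a)$ be its average over $\mathcal T(G,a)$. Let $v$ be the volume of a cell, and put
$$M=|\mathcal A|/v,\qquad n_0=\tfrac12c_0v\lfloor T/\tau\rfloor,\qquad\Lambda=\ln(4MT/\delta),\qquad\sigma=1+L.$$

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and $n_0\ge4\Lambda$. With probability at least $1-\delta$, all $M$ pairs $(G,a)$ satisfy*
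$$|\mathcal T(G,a)|\ge n_0,\qquad|\bar U(G,a)|\le\sigma\sqrt{2\Lambda/n_0}.$$

*Proof.* Fix $(G,a)$ and let $X_t=\mathbf 1(t\in\mathcal T(G,a))$. By (d), for $\lambda>0$,
$$\mathbb E[e^{-\lambda X_{i\tau}}\mid\mathcal D_{(i-1)\tau}]\le1-c_0v+c_0ve^{-\lambda}.$$
Iterating this inequality shows that the binomial Chernoff bound applies to $\sum_iX_{i\tau}$. Thus
$$\mathrm P(|\mathcal T(G,a)|<n_0)\le e^{-n_0/4}\le e^{-\Lambda}.$$

Given $\mathcal D_{t-1}$ and $(S_t,A_t)$, the variable $X_t$ is determined. Under the same conditioning, $U_t$ has mean zero by (2) and lies in an interval of length $2\sigma$. Hoeffding's lemma, applied successively, gives
$$\mathbb E\exp\Bigl(\lambda\sum_tX_tU_t-\frac{\lambda^2\sigma^2}2\sum_tX_t\Bigr)\le1\qquad(\lambda\in\mathbb R).$$
For $1\le n\le T$, take $\lambda=\pm\sigma^{-1}\sqrt{2\Lambda/n}$. Markov's inequality yields
$$\mathrm P\Bigl(|\mathcal T(G,a)|=n,\ |\bar U(G,a)|>\sigma\sqrt{2\Lambda/n}\Bigr)\le2e^{-\Lambda}.$$
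The total failure probability is at most $M(2T+1)e^{-\Lambda}\le\delta$. ∎

The last lemma is the standard two-point argument used in both lower bounds.

**Lemma 3.** *Consider two models in which the sequence $(S_t,A_t,S_t')_{t\le T}$ has the same law. Given this sequence, let the rewards be independent and take values $\pm B$, with means $r_t$ in the first model and $r_t'$ in the second, all in $[-B/2,B/2]$. Suppose that*
$$\mathbb E\sum_t(r_t-r_t')^2\le3B^2/8.$$
*If no output is correct in both models, then every procedure fails with probability at least $1/4$ in one of them.*

*Proof.* The Kullback–Leibler divergence between the conditional laws of the $t$-th reward is at most their chi-square divergence, which is
$$\frac{(r_t-r_t')^2}{B^2-r_t'^2}\le\frac{4(r_t-r_t')^2}{3B^2}.$$
By the chain rule, the divergence between the two laws of the data is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two failure probabilities therefore sum to at least $1/2$. ∎

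## Appendix B. Proof of Theorem 1

By (4) and the choice of $\ell$,
$$\frac1v=\ell^{-d}\prod_jK_j\le C'(d,\beta)\,(L/\epsilon)^{d/\beta}(1-\gamma)^{-\chi}.$$
Condition (d) implies $c_0\le1/|\mathcal A|$. For large enough $C$, (9) therefore gives $T\ge\tau$ and $M\le1/(c_0v)\le T$. In particular, $\Lambda\le2\ln(2T/\delta)$. Increasing $C$ if necessary, (9) also gives
$$n_0\ge\frac{c_0vT}{4\tau}\ge\frac{72\sigma^2\Lambda}{\eta^2\epsilon^2}\ge4\Lambda.$$
By Lemma 2, with probability at least $1-\delta$, every $\mathcal T(G,a)$ is nonempty and
$$\max_{G,a}|\bar U(G,a)|\le\eta\epsilon/6.\tag{19}$$
We work on this event.

Let $\epsilon_i=\|q_i-Q^*\|_\infty$. As in [7], write each target as
$$R_t+\gamma V_{q_i}(S_t')=Q^*(S_t,A_t)+U_t+\gamma(V_{q_i}-V^*)(S_t').$$
Since $\|V_{q_i}-V^*\|_\infty\le\epsilon_i$, averaging over a cell and using (19) gives
$$\bigl|Y_i(G,a)-\nu_{G,a}(Q^*(\cdot,a))\bigr|\le\eta\epsilon/6+\gamma\epsilon_i.\tag{20}$$

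Fix $(s,a)$, and let $p_s$ be the polynomial in (3) for $Q^*(\cdot,a)$. Then $p_s(s)=Q^*(s,a)$. The constraint in (5) and Lemma 1 imply
$$\begin{aligned}\Bigl|\sum_Gw_G\nu_{G,a}(Q^*(\cdot,a))-Q^*(s,a)\Bigr|&=\Bigl|\sum_Gw_G\nu_{G,a}(Q^*(\cdot,a)-p_s)\Bigr|\\&\le L\ell^\beta\sum_G|w_G|\rho_G^\beta\le\eta L\ell^\beta\le\frac{\eta\epsilon}3.\end{aligned}\tag{21}$$
Combining (7), (8), (20) and (21), and using $\gamma(1+\eta)\le1-\eta$, we get
$$\epsilon_{i+1}\le\frac{\eta\epsilon}3+(1+\eta)\Bigl(\frac{\eta\epsilon}6+\gamma\epsilon_i\Bigr)\le(1-\eta)\epsilon_i+\frac{2\eta\epsilon}3.$$
Since $\epsilon_0\le L$, it follows that $\epsilon_N\le Le^{-\eta N}+2\epsilon/3\le\epsilon$.

Finally, the greedy policy satisfies $V^*(s)-Q^*(s,\hat\pi(s))\le2\epsilon$ at every $s$. The Bellman equations for $Q^*$ and $V^{\hat\pi}$ then give
$$\|V^*-V^{\hat\pi}\|_\infty\le2\epsilon+\gamma\|V^*-V^{\hat\pi}\|_\infty,$$
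which proves the second claim. ∎

## Appendix C. Proof of Theorem 2

**Step 1: The bumps.** Let $\Psi(x)=\exp(-x/(1-x))$ for $0\le x<1$, and $\Psi(x)=0$ for $x\ge1$. This function is infinitely differentiable and decreases strictly from $1$ to $0$ on $[0,1]$. It satisfies $\Psi(x)\le(1-x)_+$, because $\ln(1-x)\ge-x/(1-x)$.

Let $z\in\mathcal S$ have periodic coordinates $1/2$ and bounded coordinates $1$. For $y\in\{0,z\}$ and $0<\ell\le1/16$, define
$$\psi_y(s)=\Psi\Bigl(\sum_{j=1}^d\bigl(|s_j-y_j|/\ell\bigr)^{\kappa_j}\Bigr),$$
where distances in periodic coordinates are measured on the circle. The two bumps have disjoint supports.

To check smoothness, consider one bump at scale $\ell=1$, before periodic extension. In a bounded coordinate, $|s_j-y_j|$ is affine, since $y_j$ is an endpoint. The argument of $\Psi$ is therefore

- $\beta$-Hölder if $\beta\le1$;
- differentiable with a $(\beta-1)$-Hölder gradient if $1<\beta\le2$;
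- a polynomial if $\beta>2$.

In each case the bump has compact support, and its derivatives of order $k$ are $(\beta-k)$-Hölder. Rescaling multiplies this Hölder constant by $\ell^{-\beta}$, and adding the disjoint periodic copies at most doubles it. Thus $\psi_y$ satisfies (3) with constant $C_3\ell^{-\beta}$, for some $C_3=C_3(d,\beta)$.

Set
$$\Delta=20\epsilon,\qquad\ell=(2C_3\Delta/L)^{1/\beta},\qquad g_1=\Delta(\psi_0+\psi_z),\qquad g_0=\tfrac12\Delta\psi_z.$$
For small enough $c$, we have $\Delta\le1/4$ and $\ell\le1/16$. Both $g_0$ and $g_1$ satisfy (3) with constant $L$. Moreover,
$$0\le g_0\le g_1\le\Delta,\qquad\int g_1\le2\Delta(2\ell)^d\le\Delta/4.$$

If $\psi_y(s)>\gamma^n$ for an integer $n\ge1$, then the argument of $\Psi$ is less than $1-\gamma^n\le n(1-\gamma)$. Hence $|s_j-y_j|<\ell\,(n(1-\gamma))^{1/\kappa_j}$ for every $j$, and
$$\operatorname{vol}\{g_1>\gamma^n\Delta\}\le2(2\ell)^d\bigl(n(1-\gamma)\bigr)^\chi.\tag{22}$$

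**Step 2: The two MDPs.** On the segment from $0$ to $(\ell,0,\dots,0)$, the function $g_0$ vanishes and $g_1$ decreases strictly from $\Delta$ to $0$. Let $\Gamma(s)$ be the unique point of this segment with
$$g_1(\Gamma(s))=\min\{g_1(s)/\gamma,\ \Delta\}.\tag{23}$$
By the intermediate value theorem, there is $u\in[0,\gamma\int g_1]\subset[0,\Delta/4]$ such that
$$u+\gamma\int(g_0-u)_+=\gamma\int g_1.\tag{24}$$
With $\mathcal A=\{0,1\}$, define
$$Q_+(\cdot,1)=g_1,\qquad Q_+(\cdot,0)=g_0,\qquad Q_-(\cdot,1)=0,\qquad Q_-(\cdot,0)=g_0-u.$$
All four functions lie in $\mathcal H(\beta,L)$. The corresponding state values are $V_+=g_1$ and $V_-=(g_0-u)_+$.

We construct MDPs $M_+$ and $M_-$ with rewards in $\{-1,1\}$, drawn independently of the next state. At $s\ne z$ they are specified as follows.

| Action | Next state | Mean reward in $M_+$ | Mean reward in $M_-$ |
|---|---|---|---|
| $0$ | uniform on $\mathcal S$ | $g_0(s)-\gamma\int g_1$ | $g_0(s)-\gamma\int g_1$ |
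| $1$ | $\Gamma(s)$ | $(g_1(s)-\gamma\Delta)_+$ | $0$ |

The state $z$ is absorbing, with mean rewards $Q_\pm(z,a)-\gamma V_\pm(z)$. All means lie in $[-1/2,1/2]$.

We verify that $Q_\pm$ solves (2) in $M_\pm$. At $z$ this holds by definition. For action $0$, it follows from $V_+=g_1$ in $M_+$ and from (24) in $M_-$. For action $1$, it follows from
$$(g_1-\gamma\Delta)_++\min\{g_1,\gamma\Delta\}=g_1$$
in $M_+$, and from $V_-(\Gamma(s))=0$ in $M_-$. Thus both MDPs satisfy Assumption 1.

Under either sampling scheme, $z$ is almost surely never visited. On the trajectory, given $\mathcal D_t$, we have $A_{t+1}=0$ with probability $1/2$, in which case $(S_{t+2},A_{t+2})$ is uniform. Hence Assumption 2 holds with $\tau=2$ and $c_0=1/4$. It holds with these constants for independent uniform sampling as well.

**Step 3: The information in the data.** Away from $z$, the mean rewards differ only on $\{g_1>\gamma\Delta\}$, and by at most $(1-\gamma)\Delta$. We bound the probability of visiting this set.

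On the trajectory, let $n\in\{0,\dots,t-1\}$ be the number of consecutive uses of action $1$ immediately before time $t$. Each value $n$ has probability at most $2^{-n}$. Conditional on the action sequence, $S_{t-n}$ is uniform. By (23), $g_1(S_t)>\gamma\Delta$ implies $g_1(S_{t-n})>\gamma^{n+1}\Delta$. Therefore (22) gives
$$\mathrm P(g_1(S_t)>\gamma\Delta)\le2(2\ell)^d(1-\gamma)^\chi\sum_{n\ge0}2^{-n}(n+1)^\chi\le C_4\ell^d(1-\gamma)^\chi,$$
with $C_4=C_4(d,\beta)$. For independent sampling, this follows directly from (22). In both cases, the mean rewards $r_t,r_t'$ in the two MDPs satisfy
$$\mathbb E\sum_t(r_t-r_t')^2\le C_4T\Delta^2\ell^d(1-\gamma)^{2+\chi}.$$
By (10), this is at most $3/8$ for small enough $c$. Lemma 3 thus applies with $B=1$.

**Step 4: Separation.** Since $\|Q_+-Q_-\|_\infty\ge\Delta>2\epsilon$, no estimate is $\epsilon$-accurate in both MDPs. This proves (i).

Since $z$ is absorbing, every stationary policy satisfies
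$$V^*(z)-V^\pi(z)=\frac1{1-\gamma}\sum_a\pi(a|z)\bigl(V^*(z)-Q^*(z,a)\bigr).$$
In $M_+$, action $0$ has gap $\Delta/2$ at $z$. In $M_-$, action $1$ has gap $\Delta/2-u\ge\Delta/4$. The losses of $\pi$ in the two MDPs therefore sum to at least
$$\frac{\Delta}{4(1-\gamma)}=\frac{5\epsilon}{1-\gamma}.$$
They cannot both be at most $2\epsilon/(1-\gamma)$. This proves (ii). ∎

## Appendix D. Proof of Theorem 3

### A. The upper bound

**The test vectors.** The map $f\mapsto V_f(s)$ is convex. The lower bound in (13) is therefore convex in $(f,f')$, and the upper bound is concave. The admissible triples $(f,f',u)$ form a convex set, and so does their linear image $Z(y,y')$.

We have $f(y)\le V_f(s)$ and $f'(y')\le V_{f'}(s')$. Hence (13) places every $u_t$ within $\zeta/\sqrt T$ of $I(f,f')$. Also, $J(f)-J(f')>\omega(5\zeta)$ forces $D(f,f')>5\zeta$. By the triangle inequality, every $z\in Z(y,y')$ satisfies
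$$\|z\|_2\ge D(f,f')-\zeta\ge4\zeta.$$
If $z^*$ is the point of least norm in the closure of $Z(y,y')$, convexity gives $\langle z^*,z\rangle\ge\|z^*\|_2^2$. Therefore
$$\langle w(y,y'),z\rangle\ge4\zeta\quad\text{for all }z\in Z(y,y').\tag{25}$$

The vectors $w(y,y')$ depend measurably on $(y,y')$. Indeed, the inequalities defining $Z(y,y')$ are strict and continuous in $(f,f',u)$, so restricting these variables to a fixed countable dense set does not change its closure. The distance from a fixed point to $Z(y,y')$ is then a countable infimum of measurable functions. The point $z^*$ is minus the gradient of half the squared distance at the origin, and is thus measurable too.

**The true function is accepted.** We have $e(Q^*)=-U$, with $U_t$ as in (18). The $U_t$ are independent and centered, and each lies in an interval of length $5B/2$. For every deterministic vector $w$, Hoeffding's inequality gives
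$$\mathrm P\bigl(|\langle w,U\rangle|>\zeta\|w\|_2\bigr)\le2\exp\Bigl(-\frac{8\zeta^2}{25B^2}\Bigr)\le\frac\delta{2T^2|\mathcal A|^2}.\tag{26}$$

A test vector $w$ in (14) depends on the data only through $S_i'$ and $S_j'$. Let $\tilde w$ be obtained by setting its coordinates $i$ and $j$ to zero. Conditional on observations $i$ and $j$, (26) applies to $\tilde w$. Apply it also to the $T$ coordinate vectors. There are at most $2T^2|\mathcal A|^2$ events in total. With probability at least $1-\delta$, every test therefore satisfies
$$|\langle w,U\rangle|\le\zeta\Bigl(\|\tilde w\|_2+\sum_{t\in\{i,j\}}|w_t|\Bigr)\le\sqrt3\,\zeta<2\zeta.$$
On this event $Q^*$ is accepted. Acceptance is an open condition in $f$, so the countable dense subset also contains an accepted function.

**Accepted functions agree on the target.** Suppose that $f$ and $f'$ are accepted and $J(f)-J(f')>\omega(5\zeta)$. Put
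$$u_t=\gamma(V_f-V_{f'})(S_t').$$
Choose $i$ maximizing and $j$ minimizing $u_t$. Let $a$ be greedy for $f$ at $S_i'$, and let $a'$ be greedy for $f'$ at $S_j'$. With $y=(S_i',a)$ and $y'=(S_j',a')$, condition (13) reads
$$u_j-\zeta/\sqrt T<u_t<u_i+\zeta/\sqrt T,$$
which holds. Hence $e(f)-e(f')\in Z(y,y')$, and (25) gives
$$\langle w(y,y'),e(f)-e(f')\rangle\ge4\zeta.$$
This contradicts (14). Exchanging $f$ and $f'$ shows that the targets of any two accepted functions differ by at most $\omega(5\zeta)$. This proves (i).

### B. The lower bound

Choose $f,f'\in\mathcal F$ with $J(f)-J(f')>\epsilon$ and $D(f,f')\le B/2$. Write $g=f-f'$ and $h=V_f-V_{f'}$.

Choose states $s^-$ and $s^+$, with $h(s^-)\le h(s^+)$, at which $h$ is close enough to its infimum and supremum that the interval $I_0=[\gamma h(s^-),\gamma h(s^+)]$ satisfies
$$\sum_t\operatorname{dist}(g(x_t),I_0)^2\le3B^2/8.$$
For each state-action pair $x$, let $P_x$ be a distribution on $\{s^-,s^+\}$ such that $\gamma\int h\,dP_x$ is the point of $I_0$ closest to $g(x)$. If $I_0$ is a single point, take $P_x$ concentrated at $s^+$. This defines a measurable kernel.

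Consider two MDPs with transition kernel $P$ and rewards in $\{-B,B\}$, independent of the next state, with means
$$r(x)=f(x)-\gamma\int V_f\,dP_x,\qquad r'(x)=f'(x)-\gamma\int V_{f'}\,dP_x.$$
These means lie in $[-B/2,B/2]$. By (2), the optimal $Q$ functions are $f$ and $f'$. Moreover,
$$|r(x)-r'(x)|=\operatorname{dist}(g(x),I_0).$$
No number is within $\epsilon/2$ of both $J(f)$ and $J(f')$, so Lemma 3 proves (ii).

### C. Comparison of the two bounds

If $0\in\mathcal F$ and $0<\lambda\le1$, then $\lambda f,\lambda f'\in\mathcal F$ and $D(\lambda f,\lambda f')=\lambda D(f,f')$. It follows that $\omega(\lambda r)\ge\lambda\omega(r)$. Taking $r=5\zeta$ and $\lambda=B/(10\zeta)$ proves (iii). ∎
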